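# One Bit Fresher: Signed Beacons for Minimax-Optimal Model Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Age-of-Intelligence framework of Wan et al., a server broadcasts the length of each model update, and devices use these scalars to decide when a download is worth its cost $c$. Over $T$ rounds with model path length $V$, regret plus refresh cost is $O(\sqrt{cTV})$. Because a length is nonnegative, the broadcast scalar has an unused sign. We determine what this bit is worth. We develop Sign-AoIntSync, in which devices use the signs to correct their cached models between refreshes. For softmax models of any dimension, its expected joint cost is $O((cT)^{1/3}V^{2/3})$. One stream of signs serves all devices and requires no knowledge of $T$, $V$, or the devices. We then prove a matching lower bound. More generally, we determine the dimension-free minimax cost, up to absolute constants, for any number of extra bits and any given Lipschitz constant and sensitivity to Gaussian weight noise. Under Kullback–Leibler loss, the sign bit reduces the growth of the joint cost for softmax models from $\Omega(T^{1/3})$ to $O(\sqrt{\log T})$.

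## 1 Introduction

An edge device often acts on a cached copy of a model that a server keeps revising. A download is expensive, while a stale copy leads to worse decisions. Wan, Hosseinalipour, Chakareski, and Shi [1] formalize this tradeoff through the Age of Intelligence (AoInt). Their Param-AoIntSync policy broadcasts one scalar per round, $d_t=\lVert\theta_t-\theta_{t-1}\rVert$, and a device refreshes when the accumulated scalars exceed a threshold. For $L$-Lipschitz models, the joint cost is $O(\sqrt{cTLV})$.

Better timing alone cannot improve this order. Usami [2] attains it without knowing $T$ or $V$ and proves it minimax optimal for trackers that either keep their state or reset it to the current version. However, the beacon is transmitted in every round, and a signed number format carries one more bit than a length needs. We ask whether that bit can change the rate, even when the model has far more parameters than there are rounds.

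Short messages based on shared randomness are well established in distributed training. Zelikman et al. [3], CORE [4], and FeedSign [5] transmit projections or signs along shared random directions, and the last two give guarantees governed by an effective dimension. There, the optimizer itself moves along the transmitted directions. In deployment, the model path is arbitrary and must be followed. For a single fixed vector, estimation from Gaussian signs [6] and the bit complexity of approximate inner products [7] are well understood, and we use the linear estimator underlying [6].

Synchronization adds a scheduling problem to these static results. One sign says little about an abrupt jump, so old updates must compete with new ones for later bits. Moreover, devices have different costs and cached versions, none of which the server knows. A single stream must be accurate at all of their time scales.

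Our contributions are threefold. First, we give a parameter-free schedule for the bits, from which every device obtains an unbiased estimate of the current model and a certificate for its error. Second, we show that refreshing on this certificate gives joint cost $O((cT)^{1/3}V^{2/3})$ for all devices simultaneously, with no logarithmic loss (Theorem 3.1). Third, we determine the minimax cost for every bit budget (Theorem 4.1). The lower bound holds even if the server knows the future path and the device's context distribution. Its zero-bit case shows that the improvement comes from the sign: without it, no processing at the device beats the square-root rate.

## 2 Problem Formulation and Noise Sensitivity

Let $T\ge2$ and $H:=T-1$. The server holds models $\theta_1,\dots,\theta_T\in\mathbb R^D$, and $\lVert\cdot\rVert$ is the Euclidean (Frobenius) norm. Write
$$\delta_t:=\theta_t-\theta_{t-1},\qquad d_t:=\lVert\delta_t\rVert,\qquad \sum_{t=2}^T d_t\le V.$$
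A model $\theta$ maps a context $s$ to a distribution $p_\theta(\cdot\mid s)$ on a finite outcome set. Device $i$ has a context distribution $\mu_i$, a finite action set, a utility $h_i(a,y)\in[0,1]$, and a refresh cost $c_i>0$.

Every device starts with $\theta_1$. In round $t\ge2$, the server broadcasts $d_t$ and $B$ additional bits. A device may then download $\theta_t$. Finally, it observes a fresh context $s_{i,t}\sim\mu_i$ and takes an action $a_{i,t}$. The beacon of [1] has $B=0$, and the signed beacon has $B=1$. The server never sees the realized contexts. All parties share a random seed, and the model path is fixed independently of it.

**Definition 2.1 (Regret, AoInt, and Joint Cost).** Let $u_i(a,s,\theta):=\mathbb E_{y\sim p_\theta(\cdot\mid s)}h_i(a,y)$. The decision regret in round $t$ is
$$r_{i,t}:=\max_a u_i(a,s_{i,t},\theta_t)-u_i(a_{i,t},s_{i,t},\theta_t).$$
With $M_i(T)$ refreshes, the joint cost is $J_i:=\operatorname{Reg}_i(T)+c_iM_i(T)$, where $\operatorname{Reg}_i(T):=\sum_t r_{i,t}$. Following [1], the AoInt of a working model $\hat\theta$ is
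$$\operatorname{AoInt}_{i,t}:=\mathbb E_{s\sim\mu_i}\Big[\max_a u_i(a,s,\theta_t)-\max_a u_i(a,s,\hat\theta)\Big].$$

Define the pseudometric $\mathrm{TV}_i(\theta,\theta'):=\frac12\mathbb E_{s\sim\mu_i}\lVert p_\theta(\cdot\mid s)-p_{\theta'}(\cdot\mid s)\rVert_1$. Replacing $\theta_t$ by $\hat\theta$ changes each action value by at most the total variation at that context. Hence a device acting greedily under $\hat\theta$ has
$$|\operatorname{AoInt}_{i,t}|\le \mathrm{TV}_i(\theta_t,\hat\theta),\qquad \mathbb E_{s_{i,t}}\,r_{i,t}\le2\,\mathrm{TV}_i(\theta_t,\hat\theta).\tag{1}$$
Our regret upper bounds go through (1), so they also hold for $|\operatorname{AoInt}|$. Our lower bounds concern decision regret, since AoInt can vanish while the decisions are wrong.

**Assumption 2.1.** There are constants $L_i,G_i$ such that, for all $\theta,\theta'$, all $\sigma\ge0$, and $\gamma\sim\mathcal N(0,I_D)$,
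$$\mathrm{TV}_i(\theta,\theta')\le L_i\lVert\theta-\theta'\rVert,\qquad \mathbb E\,\mathrm{TV}_i(\theta,\theta+\sigma\gamma)\le G_i\sigma.$$

The first condition is a global, total-variation form of the smoothness assumption in [1]. It implies the second with $G_i=L_i\sqrt D$. For the model studied in [1], no dimension factor is needed.

**Proposition 2.1 (Softmax Noise Sensitivity).** Let $p_W(\cdot\mid s)=\operatorname{softmax}(W^\top\phi(s))$ with $\lVert\phi(s)\rVert\le R_i$. Then Assumption 2.1 holds with $L_i=R_i/(2\sqrt2)$ and $G_i=R_i/2$.

*Proof.* Adding $\zeta$ to the logits of a distribution $p$ gives a distribution $p'$ with
$$D_{\rm KL}(p\Vert p')=\psi(\zeta):=\ln\sum_y p_ye^{\zeta_y}-\sum_y p_y\zeta_y.$$
Hoeffding's lemma gives $\psi(\zeta)\le(\max_y\zeta_y-\min_y\zeta_y)^2/8\le\lVert\zeta\rVert^2/4$, the bound used in [1, Lemma 3.2]. Weight noise $\sigma\gamma$ makes the $\zeta_y$ centered Gaussians of variance at most $\sigma^2R_i^2$, so Jensen's inequality gives $\mathbb E\psi(\zeta)\le\sigma^2R_i^2/2$. Pinsker's inequality bounds the total variation by $\sqrt{\psi/2}$, and both constants follow. ∎

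## 3 Algorithm Design

Throughout this section, $B\ge1$. For $g\sim\mathcal N(0,I_D)$ and $\delta\neq0$,
$$\mathbb E\big[\operatorname{sign}\langle g,\delta\rangle\,g\big]=\sqrt{2/\pi}\;\delta/\lVert\delta\rVert.$$
Thus a step's length and one sign give an unbiased estimate of the step. Independent errors add in squares, which suggests replacing the certificate $\sum_\ell d_\ell$ by $(\sum_\ell d_\ell^2)^{1/2}$. This helps under steady drift but gains nothing after one large jump. We therefore first schedule the bits so that large steps receive more of them, and then derive the refresh rule.

### 3.1 Signed Beacons and the Variance Certificate

The schedule is a priority queue in the spirit of least-attained-service scheduling [8]. It depends only on the step lengths, so every device can reproduce it.

**Jobs.** At the start of round $\ell$, a step with $d_\ell>0$ releases one job $(\ell,j)$ of size $d_\ell2^{-j}$ for each *level* $j\in\mathbb Z$. Zero steps release nothing and are omitted from the sums below. Bits sent before the first nonzero step are ignored.

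**Service.** In each round $u$, arrange the unfinished work along $[0,\infty)$ by decreasing level, with ties ordered by increasing $\ell$, and serve the part in $[0,B]$. This is well defined because the work at or above any level is finite, while the total work is infinite. Let $w_u(\ell,j)$ be the work given to job $(\ell,j)$ in round $u$.

**Bits.** For each of the $B$ bit slots of round $u$, the seed independently draws a job $(\ell,j)$ with probability $w_u(\ell,j)/B$ and a vector $g\sim\mathcal N(0,I_D)$. The server sends $b=\operatorname{sign}\langle g,\delta_\ell\rangle$.

**Decoding.** Let $j_\ell(t)$ be the lowest level at which a job of step $\ell$ is finished by the end of round $t\ge\ell$. It exists because sufficiently high levels finish at once and jobs larger than $Bt$ cannot finish. For a device last refreshed in round $\tau$, call a slot *active* in round $t$ if its job satisfies $\tau<\ell\le t$ and $j=j_\ell(t)$. The working model and its variance certificate are
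$$\hat\theta(\tau,t):=\theta_\tau+\sqrt{\pi/2}\sum_{\text{active slots}}2^jb\,g,\qquad \sigma^2(\tau,t):=\sum_{\ell=\tau+1}^t d_\ell\,2^{j_\ell(t)}.\tag{2}$$

Each bit describes one publicly identified step. A device can therefore discard the bits about steps it has already downloaded, which lets one stream serve all cached versions.

**Lemma 3.1 (Queue Control of the Variance).** Let
$$\bar d_t:=\max_{2\le r\le t}\frac{d_r+\dots+d_t}{t-r+1}.$$
Then, for all $\tau<t$,
$$\sigma^2(\tau,t)\le\frac{4\bar d_t}{B}\sum_{\ell=\tau+1}^td_\ell.\tag{3}$$
Moreover,
$$\sum_{t=2}^T\sqrt{\bar d_t}\le2\sqrt{HV},\qquad\sum_{t=2}^T\bar d_t\le V(1+\ln H).\tag{4}$$

*Proof.* If $\bar d_t=0$, then (3) is trivial. Otherwise choose $j$ with $2\bar d_t/B\le2^j<4\bar d_t/B$. Work at levels at least $j$ has priority over all other work, and step $\ell$ releases $2^{1-j}d_\ell$ of it.

Suppose some of this work remains at the end of round $t$. Let $r\in[2,t]$ be the latest round such that none remained at the end of round $r-1$. Rounds $r,\dots,t$ were spent entirely on this work, so
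$$B(t-r+1)<2^{1-j}\sum_{\ell=r}^td_\ell\le2^{1-j}\bar d_t\,(t-r+1)\le B(t-r+1),$$
a contradiction. Hence $j_\ell(t)\le j$ for every $\ell\le t$, which proves (3).

For (4), we use the covering argument for the Hardy–Littlewood maximal inequality [9]. Fix $x>0$ and let $E:=\{t:\bar d_t\ge x\}$. Take the largest $t\in E$ and an interval $[r,t]$ on which the average step length is at least $x$. Repeat with the largest element of $E$ below $r$. The resulting intervals are disjoint and cover $E$, so $x|E|\le V$. Thus the $k$-th largest value of $\bar d_t$ is at most $V/k$. Summing $\sqrt{V/k}$ and $V/k$ over $k\le H$ proves (4). ∎

**Proposition 3.1 (The Variance Controls AoInt and Regret).** Under Assumption 2.1, let $K_i:=\sqrt{\pi/2}\,G_i+\sqrt\pi\,L_i$. For fixed $\tau\le t$,
$$\mathbb E\,\mathrm{TV}_i\big(\theta_t,\hat\theta(\tau,t)\big)\le K_i\,\sigma(\tau,t).$$

The corrected model may be much farther from $\theta_t$ in norm than the cached model is. Its error, however, is isotropic Gaussian noise plus a short vector, and the two parts of Assumption 2.1 control these separately.

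*Proof.* The expected number of slots that draw a finished job $(\ell,j)$ is $\sum_uw_u(\ell,j)=d_\ell2^{-j}$. For a slot with job $(\ell,j)$, put $e:=\delta_\ell/d_\ell$. Then
$$\mathbb E\sum_{\rm active}2^je=\theta_t-\theta_\tau,\qquad\mathbb E\sum_{\rm active}4^j=\sigma^2,\tag{5}$$
where $\sigma:=\sigma(\tau,t)$.

For each slot, let $\xi:=\langle g,e\rangle$ and $\gamma:=\xi e+b(g-\xi e)$. Given the job, $g-\xi e$ is symmetric and independent of $\xi$, so $\gamma\sim\mathcal N(0,I_D)$. Also, $bg=\gamma+(|\xi|-\xi)e$. Therefore $\hat\theta(\tau,t)=\theta_t+X+X'$, where
$$X:=\sqrt{\pi/2}\sum_{\rm active}2^j\gamma,\qquad X':=\sqrt{\pi/2}\sum_{\rm active}2^j(|\xi|-\xi)e-(\theta_t-\theta_\tau).$$

Given all job draws, $X\sim\mathcal N(0,S^2I_D)$ with $S^2=\frac\pi2\sum_{\rm active}4^j$. The sum in $X'$ has independent terms, one per slot, with inactive slots contributing zero. Since $\mathbb E(|\xi|-\xi)=\sqrt{2/\pi}$ and $\mathbb E(|\xi|-\xi)^2=2$, (5) gives $\mathbb EX'=0$ and
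$$\mathbb ES^2=\tfrac\pi2\sigma^2,\qquad\mathbb E\lVert X'\rVert^2\le\pi\sigma^2.\tag{6}$$
The triangle inequality through $\theta_t+X$ bounds the expected distance by $G_i\,\mathbb ES+L_i\,\mathbb E\lVert X'\rVert\le K_i\sigma$. ∎

### 3.2 Sign-Aware Age-of-Intelligence Synchronization

A device refreshes when its accumulated regret certificate exceeds its refresh cost. This is the rent-or-buy rule familiar from TCP acknowledgment [10].

> **Algorithm 1: Sign-AoIntSync at device $i$**
>
> 1. Set $\tau\gets1$ and $Q\gets0$, and act greedily under $\theta_1$.
> 2. For $t=2,3,\dots$:
>    - Receive $d_t$ and the $B$ signs, and advance the queue.
>    - Set $Q\gets Q+2K_i\,\sigma(\tau,t)$.
>    - If $Q>c_i$, download $\theta_t$ and set $\tau\gets t$, $Q\gets0$.
>    - Observe $s_{i,t}$ and act greedily under $\hat\theta(\tau,t)$.

Since $j_\ell(t)$ is nonincreasing in $t$, each slot enters and leaves the sum in (2) at most once. The device can therefore maintain one parameter vector in place, with at most $2B$ vector additions per round on average. It stores the received scalars and regenerates each $g$ from the seed. The server retains the past steps.

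**Theorem 3.1 (Signed-Beacon Regret–Refresh Tradeoff).** Under Assumption 2.1, let $U_i:=K_iV/\sqrt B$. For every device, horizon, and model path,
$$\max\big\{\mathbb E\operatorname{Reg}_i(T),\;c_iM_i(T)\big\}\le\min\Big\{c_iH,\;4(c_iH)^{1/3}U_i^{2/3},\;8U_i\sqrt H\Big\}.$$
In particular, for softmax models and $B=1$,
$$\mathbb EJ_i\le10\,(c_iH)^{1/3}(R_iV)^{2/3}.$$

The softmax bound improves on [1, 2] by a factor of order $(c_iH/(R_iV))^{1/6}$. For fixed $c_i$ and $R_i$, this factor diverges whenever $V=o(T)$, the condition under which [1] obtains sublinear regret. Neither the server nor the device uses $T$ or $V$.

*Proof.* The refresh times depend only on the step lengths, so Proposition 3.1 applies in every round. Partition $\{2,\dots,T\}$ into segments by cutting after each refresh round. For a segment $I$, let $V_I:=\sum_{t\in I}d_t$, and let $Q_I$ be the total added to $Q$ during $I$.

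Refresh rounds have zero regret. By (1) and Proposition 3.1, the expected regret of any other round is at most that round's increment of $Q$. The expected regret in $I$ is thus at most $\min\{c_i,Q_I\}$. The refresh cost in $I$ has the same bound, because a refresh requires $Q_I>c_i$. It remains to bound $\sum_I\min\{c_i,Q_I\}$.

By (3),
$$Q_I\le\frac{4K_i}{\sqrt B}\sqrt{V_I}\,\sum_{t\in I}\sqrt{\bar d_t}.$$
Hölder's inequality and (4) yield
$$\sum_IQ_I^{2/3}\le\Big(\frac{4K_i}{\sqrt B}\Big)^{2/3}V^{1/3}\big(2\sqrt{HV}\big)^{2/3}=4H^{1/3}U_i^{2/3}.$$
The middle bound follows from $\min\{c_i,Q_I\}\le c_i^{1/3}Q_I^{2/3}$. The last follows from $\sum_IQ_I\le(\sum_IQ_I^{2/3})^{3/2}$. The first holds because there are at most $H$ segments. For softmax models, $K_i=\sqrt{\pi/2}\,R_i$ and $8(\pi/2)^{1/3}<10$. ∎

The same stream also serves a device that is charged the KL divergence of its forecast.

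**Corollary 3.1 (KL–Refresh Tradeoff).** For softmax models, run Algorithm 1 with increment $\pi R_i^2\sigma^2(\tau,t)$, and let $\hat\theta_t$ be the working model in round $t$. Then
$$\mathbb E\sum_tD_{\rm KL}\big(p_{\theta_t}(\cdot\mid s_{i,t})\,\Vert\,p_{\hat\theta_t}(\cdot\mid s_{i,t})\big)+c_iM_i(T)\le4R_iV\sqrt{\frac{\pi c_i(1+\ln H)}B}.$$

*Proof.* Let $\zeta$ and $\zeta'$ be the logit changes caused by $X$ and $X'$. Convexity gives $\psi(\zeta+\zeta')\le\frac12\psi(2\zeta)+\frac12\psi(2\zeta')$. By (6) and the two estimates in the proof of Proposition 2.1, the expectation is at most
$$R_i^2\big(\mathbb ES^2+\tfrac12\mathbb E\lVert X'\rVert^2\big)\le\pi R_i^2\sigma^2.$$
As above, the total cost is at most $2\sum_I\min\{c_i,Q_I\}\le2\sum_I\sqrt{c_iQ_I}$. Now (3) gives $Q_I\le(4\pi R_i^2/B)\,V_I\sum_{t\in I}\bar d_t$. Cauchy–Schwarz and (4) finish the proof. ∎

## 4 Minimax Results

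We now consider one device and drop its index. A *protocol* may choose the bits as any randomized function of the entire model path. The device may process its observations arbitrarily, and both parties know the model family, $\mu$, $h$, $c$, $T$, and $V$.

For a given model family, $\mu$, and $h$, consider the least worst-case expected joint cost that a protocol can achieve over paths of length at most $V$. Let $J^*$ be the supremum of this value over all such triples, in any dimension, that satisfy Assumption 2.1 with constants $L$ and $G$.

**Theorem 4.1 (Minimax Joint Cost).** Let $0<L\le G$, let $c,V>0$, and let $B\ge0$ be an integer. Put $U:=GV/\sqrt B$, with $U:=\infty$ if $B=0$, and
$$\Phi:=\min\Big\{H,\;cH,\;LVH,\;\sqrt{cHLV},\;U\sqrt H,\;(cH)^{1/3}U^{2/3}\Big\}.$$
Then $\Phi/400\le J^*\le49\Phi$. The same bounds hold, with $L=G=R$, when the supremum is restricted to softmax models with feature norm at most $R$.

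The last term is smaller than $\sqrt{cHLV}$ exactly when $B\sqrt{cH/(LV)}>(G/L)^2$. Up to a constant, the left side is the number of bits sent between two refreshes of the tuned threshold policy of [1]. Thus $(G/L)^2$ is the effective dimension that the bits must exceed to improve the rate.

For softmax models with $B\ge1$, the two terms containing $L$ are redundant. The single stream of Section 3 is then optimal up to a constant for all devices at once, whenever $\Phi$ is below the trivial bound $H$.

The lower bound amortizes the entropy argument for random access codes [11] over a sequence of jumps.

**Lemma 4.1 (Refresh or Guess).** Fix an integer $P\in[1,H]$ and set
$$n:=\lfloor H/P\rfloor,\qquad k:=4\max\{1,BP\},\qquad\alpha:=V/(\sqrt2\,n).$$
Let $\mu$ be uniform on $\{1,\dots,k\}$, let actions and outcomes be $\pm1$, and let $h(a,y)=\mathbf 1\{a=y\}$. Suppose there are models $\theta^{z,\nu}$ of norm $\alpha$, indexed by $z\in\{\pm1\}^k$ and $\nu\in\{0,1\}$, and some $\varepsilon>0$, such that
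$$\langle\theta^{z,0},\theta^{z',1}\rangle=0,\qquad p_{\theta^{z,\nu}}(z_s\mid s)=(1+\varepsilon)/2$$
for all $z,z',\nu,s$. Then every protocol has expected joint cost at least $\frac1{20}\min\{cH/P,\;\varepsilon H\}$ on some path of length at most $V$.

*Proof.* Draw $Z_1,\dots,Z_n$ independently and uniformly from $\{\pm1\}^k$. Set $\theta_1=0$ and divide the next $nP$ rounds into phases of length $P$. The model in phase $m$ is $\theta^{Z_m,\,m\bmod2}$, and it stays fixed after phase $n$. The first jump has length $\alpha$ and every later jump has length $\sqrt2\alpha$. Hence the path length is at most $V$, and the scalars $d_t$ are deterministic.

It suffices to prove the bound on average over this path, for each fixed value of the protocol's randomness. Let $\beta$ be the string of all $BH$ bits, and let $F_m:=(\beta,Z_1,\dots,Z_{m-1})$. Write $\operatorname{Ent}$ for entropy in bits. Since $nP\ge H/2$, we have $nk\ge2BH$, and the chain rule gives
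$$\sum_{m=1}^n\operatorname{Ent}(Z_m\mid F_m)=\operatorname{Ent}(Z_1,\dots,Z_n\mid\beta)\ge nk-BH\ge nk/2.\tag{7}$$

For $t$ in phase $m$, let $\tilde a_t$ be the device's action if it has not yet refreshed in that phase, and $+1$ otherwise. Until the device refreshes in phase $m$, everything it has seen is determined by $F_m$ and its contexts. Thus $\tilde a_t$ is a function of $F_m$ and $s_1,\dots,s_t$.

Put $q_t:=\Pr(\tilde a_t\ne Z_{m,s_t})$. The contexts are independent of one another and of the path, and $s_t$ is uniform. Apply Fano's inequality to each coordinate of $Z_m$, and use the concavity of the binary entropy function $\operatorname{ent}$:
$$\operatorname{Ent}(Z_m\mid F_m)=\operatorname{Ent}(Z_m\mid F_m,s_1,\dots,s_{t-1})\le k\operatorname{ent}(q_t).$$
Let $\bar q$ be the average of $q_t$ over the $nP$ rounds. By (7) and concavity, $\operatorname{ent}(\bar q)\ge1/2$. Since $\operatorname{ent}(1/10)<1/2$, we obtain $\bar q>1/10$.

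Let $N_m\le P$ count the rounds of phase $m$ with $\tilde a_t\ne Z_{m,s_t}$. If the device refreshes in this phase, it pays at least $c$. Otherwise its regret in the phase is $\varepsilon N_m$. In both cases, it pays at least $(N_m/P)\min\{c,\varepsilon P\}$. The expected total is therefore at least $n\bar q\min\{c,\varepsilon P\}$, and $n\ge H/(2P)$ proves the claim. ∎

*Proof of Theorem 4.1.* **Upper bound.** Never refreshing costs at most $\min\{H,2LVH\}$, and always refreshing costs $cH$. By (1), the threshold policy of [1] with threshold $\Delta$ costs at most $2LH\Delta+cV/\Delta$, whose minimum is below $3\sqrt{cHLV}$. For $B\ge1$, Theorem 3.1 with $K\le3.03\,G$ gives cost at most $\min\{49U\sqrt H,\;17(cH)^{1/3}U^{2/3}\}$. The best of these policies costs at most $49\Phi$. By Proposition 2.1, softmax models satisfy Assumption 2.1 with $L=G=R$.

**Lower bound.** For each $P$, we construct a softmax family and a general family that satisfy Lemma 4.1 with
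$$\varepsilon H\ge\tfrac1{10}\min\big\{H,\;LVP,\;U\sqrt P\big\}.\tag{8}$$
Both constructions use the relations
$$\alpha H\ge VP/\sqrt2,\qquad GVP/\sqrt k=\tfrac12\min\{GVP,\;U\sqrt P\}.$$

*Softmax family ($L=G=R$).* Let $e_{s,\nu}$ be the standard basis of $\mathbb R^{2k}$ and set $\phi(s):=R(e_{s,0}+e_{s,1})/\sqrt2$. In $\theta^{z,\nu}$, the weight vector of outcome $+1$ is $(\alpha/\sqrt k)\sum_sz_se_{s,\nu}$, and that of outcome $-1$ is zero. The logit difference at $s$ is $z_sx$, where $x:=R\alpha/\sqrt{2k}$. Hence
$$\varepsilon=\tanh(x/2)\ge\tfrac25\min\{1,x\},\qquad xH\ge\tfrac14\min\{RVP,\;U\sqrt P\},$$
which gives (8).

*General family.* Index the coordinates of $\theta\in\mathbb R^{2^{k+1}}$ by the pairs $(z,\nu)$. With $\eta:=\min\{L,G/(2\sqrt k)\}$, define
$$f_s(\theta):=\max_{(z,\nu):z_s=1}\theta_{z,\nu}-\max_{(z,\nu):z_s=-1}\theta_{z,\nu},\qquad p_\theta(+1\mid s):=\frac{1+\operatorname{clip}_{[-1,1]}(\eta f_s(\theta))}2.$$
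Then $\mathrm{TV}(\theta,\theta')\le\eta\lVert\theta-\theta'\rVert_\infty$. Since $\mathbb E\lVert\gamma\rVert_\infty\le\sqrt{2\ln(2^{k+2})}\le2\sqrt k$, Assumption 2.1 holds. Let $\theta^{z,\nu}$ be $\alpha$ times the corresponding basis vector. Then $f_s(\theta^{z,\nu})=\alpha z_s$, so $\varepsilon=\min\{1,\eta\alpha\}$. Because $G\ge L$, we have $\eta\alpha H\ge\min\{LVP,U\sqrt P\}/(4\sqrt2)$, which gives (8).

*Choice of the phase length.* Take $P:=\min\{H,\lfloor cH/\Phi\rfloor\}$. This is at least $1$ because $\Phi\le cH$, and it satisfies $cH/P\ge\Phi$. If $P=H$, the minimum in (8) is at least $\Phi$. Otherwise $P\ge cH/(2\Phi)$, and the inequalities $\Phi^2\le cHLV$ and $\Phi^3\le cHU^2$ give $LVP\ge\Phi/2$ and $U\sqrt P\ge\Phi/\sqrt2$. In either case $\varepsilon H\ge\Phi/20$, so Lemma 4.1 gives cost at least $\Phi/400$. ∎

**Corollary 4.1 (KL Cost Without the Sign).** Fix $c,R,V>0$ and let $B=0$. For softmax models, every protocol has worst-case expected KL loss plus refresh cost $\Omega(H^{1/3})$.

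*Proof.* Use the softmax family with $P=\lfloor H^{2/3}\rfloor$, so that $\varepsilon=\Omega(H^{-1/3})$ by (8). Treat the outcome favored by the device's forecast as its action. A wrong action implies total variation at least $\varepsilon/2$, and hence KL loss at least $\varepsilon^2/2$. The proof of Lemma 4.1 gives cost at least $\frac1{20}\min\{cH/P,\;\varepsilon^2H/2\}=\Omega(H^{1/3})$. ∎

Table 1 collects the resulting rates.

**Table 1.** Minimax cost for softmax models as $H\to\infty$, with $c,R,V,B$ fixed.

| Beacon | Decision regret + refresh cost | KL loss + refresh cost |
|---|---|---|
| $d_t$ alone | $\Theta\big((cHRV)^{1/2}\big)$ | $\Omega(H^{1/3})$ |
| $d_t$ and $B\ge1$ bits | $\Theta\big((cH/B)^{1/3}(RV)^{2/3}\big)$ | $O(\sqrt{\log H})$ |

## 5 Conclusion

The unused sign of the parameter-change beacon lowers the minimax cost of synchronizing softmax models from order $(cTV)^{1/2}$ to order $(cT)^{1/3}V^{2/3}$. A single broadcast attains this rate for all devices, without probes, feedback, or a variation budget. For general models, the value of extra bits is determined by the ratio of Gaussian noise sensitivity to worst-case sensitivity.

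The guarantees hold in expectation, for paths independent of the seed, and they do not charge for the device's in-place corrections. We have not optimized the constants or run simulations. The softmax lower bound uses $8\max\{1,BP\}$ features, and the general lower bound uses exponentially many parameters, so smaller models may admit better rates. Future work includes those rates, lossy beacon channels, model paths that react to device actions, and whether the factor $\sqrt{\log T}$ in Corollary 3.1 is necessary.

## References

[1] H. Wan, S. Hosseinalipour, J. Chakareski, and M. Shi. Fresh Enough to Decide: Age of Intelligence for Cost-Aware Model Synchronization in Dynamic IoT Systems. *MobiHoc*, 2026. arXiv:2611.09935.

[2] H. Usami. The Cost of Missed States: Online Tracking with Current-Observation Resets. arXiv:2610.30505, 2026.

[3] E. Zelikman et al. Just One Byte (per gradient): A Note on Low-Bandwidth Decentralized Language Model Finetuning Using Shared Randomness. arXiv:2306.10015, 2023.

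[4] P. Yue et al. CORE: Common Random Reconstruction for Distributed Optimization with Provable Low Communication Complexity. arXiv:2309.13307, 2023.

[5] Z. Cai, H. Chen, and G. Zhu. FeedSign: Robust Full-parameter Federated Fine-tuning of Large Models with Extremely Low Communication Overhead of One Bit. arXiv:2501.17610, 2025.

[6] Y. Plan and R. Vershynin. Robust 1-bit Compressed Sensing and Sparse Logistic Regression: A Convex Programming Approach. *IEEE Transactions on Information Theory*, 2013.

[7] N. Alon and B. Klartag. Optimal Compression of Approximate Inner Products and Dimension Reduction. *FOCS*, 2017.

[8] L. Kleinrock. *Queueing Systems, Volume II: Computer Applications*. Wiley, 1976.

[9] G. H. Hardy and J. E. Littlewood. A Maximal Theorem with Function-Theoretic Applications. *Acta Mathematica*, 1930.

[10] D. R. Dooly, S. A. Goldman, and S. D. Scott. On-line Analysis of the TCP Acknowledgment Delay Problem. *Journal of the ACM*, 2001.

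[11] A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani. Dense Quantum Coding and Quantum Finite Automata. *Journal of the ACM*, 2002.
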